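# Direction Recovery Without Sparse Events: A Kurtosis Threshold for Globally Optimal ReLU Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are expected to recover superposed features only when few features are active at once, and the one-ReLU encoder is usually viewed as a further obstacle. We show that both expectations can fail at the global optimum. We take $F$ independent nonnegative features with random directions in $\mathbb R^d$, where $d^{1+\varepsilon}\le F\le d^{2-\varepsilon}$. Each feature fires with constant probability, so a typical input contains far more than $d$ of them. We characterize all near-minimizers of the standard ReLU–$\ell_1$ population loss, at every width between $2F$ and $e^d$, when the penalty is at most a fixed inverse power of the width.

If the features have positive excess kurtosis, the decoder recovers all but a vanishing fraction of the true directions, with mean squared error $(1+o(1))\,d/(16F)$. If the excess kurtosis is negative, almost all activation mass lies on directions nearly orthogonal to every feature. For uniform amplitudes, the transition occurs at firing probability $0.4129\ldots$, and the exponent $2$ cannot be raised. The encoder restriction is essential: unrestricted sparse coding loses this recovery at polynomial width. Finally, no function of the input can recover the feature supports.

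## 1. Introduction

SAEs are used to extract feature directions from neural activations (Bricken et al., 2023; Cunningham et al., 2023). The usual justification comes from sparse recovery. Few features are active on each input, so a good sparse code should identify them.

Laptev et al. (2026) examine this justification through the population objective. They distinguish three things: what an unrestricted sparse-coding *oracle* prefers, what a one-ReLU encoder can realize, and whether a recovered direction fires on the right inputs. Their one-slot recovery theorem assumes that single-feature events dominate, and they argue from examples that recovery is confined to such structured regimes. They leave open what the full SAE prefers when all encoder rows and decoder directions are optimized together.

We answer this question for the family of generators used in their experiments, in high dimension and with a small penalty. Our main tool is the quantity

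$$
\nu=\min\Big\{\sum_r N(e_r):\ \sum_r d_re_r^\top=I,\ \|d_r\|=1\Big\},
\qquad N(e)=\min_{b}\mathbb E|\langle e,x\rangle+b|. \tag{1}
$$

An accurate ReLU autoencoder must cancel its own kinks, and this reduces its objective to (1). At fixed variance, $N$ is smaller for heavy-tailed projections. The optimal SAE therefore performs overcomplete independent component analysis.

Our contributions are:

- We reduce the small-penalty SAE problem to the convex problem (1), with polynomial dependence on the width (Theorem 3.1).
- We prove that the sign of the excess kurtosis decides direction recovery by global near-minimizers, for up to $d^{2-\varepsilon}$ features (Theorem 4.1).
- We show that removing the encoder restriction destroys this recovery (Theorem 5.1).
- We show that supports are statistically unrecoverable in the same regime (Theorem 6.1).

To our knowledge, this is the first recovery theorem for global minimizers of the standard SAE loss with more active features than dimensions.

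Section 2 gives the model, and Sections 3–6 state the results. The appendix contains related work and all proofs.

## 2. Positive latent-ray model with dense supports

The input is

$$
x=\sum_{i=1}^F\alpha_iw_i=W\alpha,\qquad \|w_i\|=1 .
$$

We call the $w_i$ *teacher directions* and write $\mathcal W=\{\pm w_1,\dots,\pm w_F\}$. The dictionary is *random* if the $w_i$ are independent and uniform on $S^{d-1}$.

The coefficients $\alpha_i$ are i.i.d. Each is zero with probability $1-p$, where $0<p<1$. Otherwise it has a density $f$ on $[0,1]$ with $0<f_{\min}\le f\le f_{\max}$. Let $v=\operatorname{Var}\alpha_1$, and let $\kappa_k$ be the cumulants of the standardized $\alpha_1$. The *excess kurtosis* is $\kappa=\kappa_4$.

An untied SAE with $K$ slots has

$$
\ell_r(x)=\langle e_r,x\rangle+b_r,\qquad z_r=(\ell_r)_+,\qquad
\hat x=b_{\rm dec}+\sum_{r=1}^Kd_rz_r,\qquad\|d_r\|=1 .
$$

Subtracting $b_{\rm dec}$ from the encoder input only changes the $b_r$. The loss is

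$$
\mathcal L=\tfrac12\mathbb E\|x-\hat x\|^2+\lambda m,\qquad m=\sum_rm_r,\qquad m_r=\mathbb Ez_r .
$$

A *near-minimizer* is an SAE with $\mathcal L\le(1+F^{-3})\inf\mathcal L$, where the infimum is over all SAEs of width $K$. Dead slots can point anywhere, so we weight slot $r$ by its share of the activation mass, $\bar m_r=m_r/m$.

**Conventions.** We fix $\varepsilon>0$ and the law of $\alpha_1$, and let $d\to\infty$ with $F\ge d^{1+\varepsilon}$. We put

$$\rho=\sqrt{d/F}.$$

Constants depend only on $\varepsilon$ and the law of $\alpha_1$. The notation $o(a)$ always means $O(d^{-c}a)$ for some constant $c>0$, and $\tilde O$ hides powers of $\log d$. The letter $B$ denotes an absolute constant. The proofs allow $B=1000$, which we have not tried to optimize.

> With probability $1-e^{-\Omega(F)}$, an input has at least $pF/2\gg d$ active features. Single-feature events are exponentially rare.

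## 3. What does a high-fidelity SAE minimize?

Any decomposition $I=\sum_rd_re_r^\top$ yields an SAE with exact reconstruction. Center each $\ell_r$ at a median and use the antipodal pair of slots

$$d_r(\ell_r)_+-d_r(-\ell_r)_+=d_r\ell_r .$$

The decoder bias absorbs the constants, and the activation mass is $\sum_rN(e_r)$. We show that no SAE does appreciably better.

Call $W$ *spread* if every unit vector $e$ satisfies $|\langle w_i,e\rangle|\ge1/F$ for at least half of the indices $i$. Random dictionaries are spread with probability tending to one, by (G6) in Appendix D. For a slot with $\ell_r\not\equiv0$, put

$$a_r=\mathbb E|\ell_r|,\qquad\theta_r=m_r/a_r\in[0,1].$$

**Theorem 3.1 (Reduction to decompositions of the identity).** *Let $W$ be spread, $F\le K\le e^d$ and $0<\lambda\le K^{-B}$. For large $d$, every near-minimizer has a set $R$ of slots such that*

$$
\Big\|\sum_{r\in R}\theta_rd_re_r^\top-I\Big\|\le K^{-10}. \tag{2}
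$$

*Moreover, $\inf\mathcal L\ge(1-K^{-10})\lambda\nu$, and $\inf\mathcal L\le\lambda\nu$ if $K\ge2d^2$. Some near-minimizer has at most $2d^2$ nonzero slots.*

> When the penalty is this small, extra slots cannot buy a finer partition of the support events. The benefit of width saturates at $2d^2$.

## 4. When do global minimizers recover teacher directions?

For $w\in\mathcal W$, let $\bar m(w)$ be the sum of $\bar m_r$ over the slots with $\|d_r-w\|\le\rho$.

**Theorem 4.1 (Kurtosis decides direction recovery).** *Let $W$ be random and $d^{1+\varepsilon}\le F\le d^{2-\varepsilon}$. With probability tending to one, the following holds for all $2F\le K\le e^d$, all $0<\lambda\le K^{-B}$, and every near-minimizer.*

*(a) If $\kappa>0$, then*

$$
\sum_r\bar m_r\operatorname{dist}(d_r,\mathcal W)^2=(1+o(1))\frac{d}{16F} \tag{3}
$$

*and*

$$
\sum_{w\in\mathcal W}\Big|\bar m(w)-\frac1{2F}\Big|=o(1). \tag{4}
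$$

*In particular, all but $o(F)$ teacher directions are within distance $\sqrt{d/F}$ of a live decoder direction.*

*(b) If $\kappa<0$, then*

$$\sum_r\bar m_r\max_j|\langle d_r,w_j\rangle|=o(1).$$

Equation (3) says that merged or spurious directions carry vanishing mass. Equation (4) says that the SAE finds almost every feature, although $2d$ slots would suffice for perfect reconstruction.

The two conclusions arise at different scales. Aligning a slot with a teacher saves a fraction of order $\rho^4$ of its cost. The chosen directions must then be bent so that they decompose the identity. Bending costs a fraction of order $\rho^6$, and it is cheapest when all teachers are used equally.

**Corollary 4.2 (Sharp frequency threshold).** *Suppose active amplitudes are uniform on $[0,1]$. Let $p_\star=0.4129\ldots$ be the unique root in $(0,1)$ of $24-100p+120p^2-45p^3$. Then (a) holds for $p<p_\star$, and (b) holds for $p>p_\star$.*

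The exponent $2$ in Theorem 4.1 is optimal. If $F=\lceil d^{2+\varepsilon}\rceil$, random teachers are still at mutual distance greater than one with probability tending to one. The last assertion of Theorem 3.1 then gives a near-minimizer that recovers at most $2d^2=o(F)$ of them.

> Independent heavy-tailed features are enough for direction recovery, even though they essentially never occur alone.

## 5. Would the sparse-coding oracle do as well?

The *oracle problem* has the same loss, but each $z_r$ may be any nonnegative measurable function of $x$.

**Theorem 5.1 (The encoder restriction is essential).** *There are constants $C,c>0$ such that, in the setting of Theorem 4.1 with $K\ge F^C$, every near-minimizer of the oracle problem satisfies*

$$\sum_r\bar m_r\operatorname{dist}(d_r,\mathcal W)\ge c .$$

> For $\kappa>0$ and the same data, width and penalty, the error of the ReLU SAE tends to zero while the error of the oracle does not.

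## 6. Do the recovered directions come with their supports?

**Theorem 6.1 (Directions without supports).** *Assume the setting of Theorem 4.1.*

*(a) If $\kappa\neq0$, slots carrying a $1-o(1)$ share of the mass fire with probability $\frac12+o(1)$.*

*(b) For every $j$ and every measurable $A\subseteq\mathbb R^d$,*

$$\big|\mathbb P(x\in A\mid\alpha_j>0)-\mathbb P(x\in A\mid\alpha_j=0)\big|=O(\rho).$$

> An optimal SAE can have an almost perfect dictionary while no gate, of any architecture, can tell when a feature is active.

## 7. Conclusion

For a small penalty, the global optimum of a ReLU SAE on dense independent features is governed by a fourth cumulant. Direction recovery requires neither single-feature dominance, nor recovery by the oracle, nor recoverable supports. This is consistent with the formal results of Laptev et al., whose dominance condition is sufficient. It shows that no such condition is necessary for the full SAE objective.

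The penalties covered here are far smaller than those used in practice, and the optimal codes are dense. We assume identically distributed features and isotropic directions, and we do not study finite samples or training dynamics. The case $\kappa=0$ and the recovery of every single feature remain open.

## A. Appendix roadmap

Appendix B discusses earlier work. Appendix C proves Theorem 3.1. Appendix D expands $N$ for a random dictionary and builds two certificates. Appendix E uses them to prove Theorem 4.1, Corollary 4.2 and Theorem 6.1(a). Appendix F proves Theorems 5.1 and 6.1(b).

## B. Related work

**Recovery guarantees.** Cui et al. (2026) obtain SAE recovery under extreme sparsity, and Chen et al. (2026) analyze a bias-adaptation algorithm on sparse data. Peng et al. (2026) prove recovery for near-optimal dictionaries with unrestricted $k$-sparse codes, $k<d$, under a restricted isometry condition. For $\ell_1$ dictionary learning, Gribonval and Schnass (2010) and Geng et al. (2011) prove local identifiability. Wang et al. (2019) prove uniqueness of the sharp local minimum for square dictionaries. Theorem 4.1 concerns global optima with overcomplete dictionaries and more than $d$ active features.

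**Wide dictionaries and encoders.** The quantity $\nu$ is a decomposition norm of the kind studied by Bach et al. (2008). Building on their work, Dorrell (2026) shows that very wide sparse coding assigns an atom to each data ray. He also derives antipodal pairs for scalar data, a pattern observed empirically by Sun et al. (2025). Theorem 3.1 gives a multivariate mechanism for such pairs. O'Neill et al. (2025) show that one-layer encoders are suboptimal for inferring codes. In our setting the same restriction helps to identify the dictionary.

**Independent component analysis.** The role of the sign of the kurtosis is classical (Hyvärinen et al., 2001), and Le et al. (2011) relate ICA to autoencoders with a reconstruction cost. Purpose-built algorithms recover overcomplete mixtures of dense sources (De Lathauwer et al., 2007; Podosinnikova et al., 2019). Ge and Ma (2017) study the maxima of random quartic forms. Thus identifiability of $W$ is not new. Our contribution is that the unmodified SAE loss selects nearly all of $W$.

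**Proof ideas.** Isolating clusters of ReLU kinks along random lines is adapted from Chen et al. (2021). Lemma D.4 follows the identity-perturbation method for ellipsoid fitting, as presented by Bandeira et al. (2023).

## C. Kink cancellation

In this appendix $W$ is spread, $F\le K\le e^d$, and $d$ is large. Write $\|\ell\|_1=\mathbb E|\ell(x)|$ and $\mathcal X=W[0,1]^F$. Put $\zeta=(1-p)^{F/2-1}$. Since $F\ge d^{1+\varepsilon}$, the number $\zeta$ is eventually smaller than any fixed power of $1/K$.

**Lemma C.1 (Affine functions).** *Let $\ell=\langle e,\cdot\rangle+b$ satisfy $\|\ell\|_1=1$. Then $\|e\|\le K^2$, $|\ell|\le K^3$ on $\mathcal X$, and*

$$\mathbb P(|\ell(x)|\le\gamma)\le K^3\gamma+\zeta\qquad(\gamma>0).$$

*The last bound also holds with any one coefficient $\alpha_i$ fixed in $[0,1]$.*

*Proof.* Some $k$ has $|\langle w_k,e\rangle|\ge\|e\|/F$. Conditioning on the other coefficients gives $\|\ell\|_1\ge c\|e\|/F$, so $\|e\|=O(F)$. The oscillation of $\ell$ on $\mathcal X$ is at most $F\|e\|=O(F^2)$. This proves the first two claims.

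If $F\|e\|\le\frac12$, then $|\ell|\ge\frac12$ on $\mathcal X$, and the last claim is immediate. Otherwise, at least $F/2-1$ indices $k\neq i$ have $|\langle w_k,e\rangle|\ge1/(2F^2)$. Except with probability $\zeta$, one of them is active. Given the support and the remaining coefficients, $\ell(x)$ then has density at most $2f_{\max}F^2$. ∎

The first step of this proof also shows that $N$ is a norm.

**Proposition C.2 (Accurate SAEs cancel their kinks).** *Suppose $m\le K^3$ and $\mathbb E\|x-\hat x\|\le K^{-400}$. Then (2) holds for some $R$. In addition, there are disjoint groups of slots that cover all slots with $\frac14\le\theta_r\le\frac34$. In each group $\mathcal C$, the directions $e_r/\|e_r\|$ agree up to sign within $K^{-10}$, the numbers $|\theta_r-\frac12|$ agree within $K^{-10}$, and*

$$\Big\|\sum_{r\in\mathcal C}a_rd_r\Big\|\le K^{-26}. \tag{5}$$

*Proof.* **Step 1: grouping.** Discard slots with $\ell_r\equiv0$. Put $\bar\ell_r=\ell_r/a_r$, $\delta=K^{-30}$ and $\eta=K^{-100}$. Join slots $r$ and $n$ if $\min_\pm\|\bar\ell_r\pm\bar\ell_n\|_1\le\eta$. Within a connected component, the $\bar\ell_r$ agree up to sign within $K\eta$. Hence the numbers $|\theta_r-\frac12|$ agree within $K\eta$.

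A *group* is a component containing a slot with $\theta_r\in[2\delta,1-2\delta]$. All its members have $\theta_r\in[\delta,1-\delta]$. The sum of $a_r$ over all groups is therefore at most $m/\delta\le K^{33}$.

Each grouped $\bar\ell_r$ changes sign on $\mathcal X$, so its gradient has norm at least $1/F$. By Lemma C.1, the gradients within a group agree up to sign within $K^3\eta$. This proves the claim about directions.

**Step 2: a segment that isolates a group.** Fix a group $\mathcal C$ and a member $r_0$. Since $|\bar\ell_{r_0}|\le K^3$, each sign of $\bar\ell_{r_0}$ has probability at least $K^{-33}$. Resampling all of $\alpha$ thus changes $\mathbf 1\{\bar\ell_{r_0}>0\}$ with probability at least $K^{-33}$. By resampling one coordinate at a time, we find an $i$ such that resampling $\alpha_i$ alone changes it with probability at least $K^{-34}$.

Consider the random segment

$$x(t)=tw_i+\sum_{k\ne i}\alpha_kw_k,\qquad0\le t\le1 .$$

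With probability at least $K^{-34}$, it contains a zero of $\bar\ell_{r_0}$. Let $s_n$ be the slope of $\bar\ell_n$ along the segment. These slopes are deterministic and satisfy $|s_n|\le K^2$. We now exclude three events, each of probability $O(K^{-35})$.

*Endpoints.* By Lemma C.1, we may require $|\bar\ell_{r_0}|>K^{-38}$ at both endpoints. It follows that $|s_{r_0}|\ge2K^{-38}$. Each $\bar\ell_r$ with $r\in\mathcal C$ is uniformly within $K^4\eta$ of $\pm\bar\ell_{r_0}$. It therefore has a unique zero $t_r\in[K^{-41},1-K^{-41}]$.

*Other kinks.* For $r\in\mathcal C$ and $n\notin\mathcal C$, consider $\bar\ell_n-(s_n/s_r)\bar\ell_r$. Its $L^1$ norm is at least $\eta/2$. Otherwise $|s_n/s_r|$ would be within $\eta/2$ of one, and $n$ would be joined to $r$. This function is constant along the segment, with value $\bar\ell_n(x(t_r))$. By Lemma C.1 and a union bound, we may require all these values to exceed $K^{-40}\eta/2$ in magnitude. Then no slot outside $\mathcal C$ has a kink within $K^{-143}$ of any $t_r$.

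*Reconstruction error.* Let $h(t)=\hat x(x(t))-x(t)$. Then $\mathbb E\int_0^1\|h\|\le K^{-400}/(pf_{\min})$. By Markov's inequality, we may require $\int_0^1\|h\|\le K^{-365}$.

**Step 3: cancellation.** Fix a segment meeting all these requirements. Choose a smooth $\chi$ that equals one at every $t_r$, is supported within $K^{-143}$ of these points, and satisfies $|\chi''|=O(K^{286})$. Integration by parts gives

$$
\Big\|\sum_{r\in\mathcal C}a_r|s_r|d_r\Big\|=\Big\|\int_0^1h\chi''\Big\|\le K^{-78}.
$$

Since $\big||s_r|-|s_{r_0}|\big|\le K^3\eta$, we obtain

$$
\Big\|\sum_{r\in\mathcal C}a_rd_r\Big\|\le\frac{K^{-78}+K^{3}\eta K^{33}}{2K^{-38}}\le K^{-26}.
$$

This is (5).

**Step 4: the linear part.** For $\|\ell\|_1=1$, let $\theta=\mathbb E\ell_+$ and $\Psi(\ell)=\ell_+-\theta\ell$. Then

$$
\Psi(-\ell)=\Psi(\ell),\qquad\|\Psi(\ell)\|_1=2\theta(1-\theta),\qquad
\|\Psi(\ell)-\Psi(\ell')\|_1\le3\|\ell-\ell'\|_1 .
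$$

Let $R$ consist of the grouped slots and the other slots with $\theta_r>1-2\delta$. Consider the $L^1$ norm of $\sum_Ra_rd_r\Psi(\bar\ell_r)$. By (5), the groups contribute at most $K^{-25}+3K\eta K^{33}$. The other slots contribute at most $8\delta m$. The total is $O(K^{-25})$.

A slot outside $R$ has $\theta_r<2\delta$, so

$$\mathbb P(z_r>0)\le\mathbb P(|\bar\ell_r|\le K^{-15})+2\delta K^{15}\le2K^{-12}.$$

Hence, with probability at least $\frac12$, all these slots are silent and

$$\Big\|b_{\rm dec}+\sum_{r\in R}\theta_rd_r\ell_r(x)-x\Big\|\le K^{-24}.$$

Pair this affine map with any unit vector. By Lemma C.1, the resulting function has $L^1$ norm at most $4K^{-21}$, and so its gradient has norm at most $4K^{-19}$. This proves (2). ∎

### C.1. Proof of Theorem 3.1

The standard basis gives an exact SAE with $2d\le K$ slots and mass at most $dF\le K^2$. Every SAE with $\mathcal L\le2\lambda K^2$ satisfies the hypotheses of Proposition C.2. This includes every near-minimizer, which proves (2).

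For any such SAE, multiply the sum in (2) on the left by its inverse and renormalize the decoders. This gives

$$(1-K^{-10})\nu\le\sum_{r\in R}\theta_rN(e_r)\le\sum_{r\in R}\theta_ra_r\le m,$$

and the lower bound on $\inf\mathcal L$ follows.

The matrix $I/\nu$ lies on the boundary of the convex hull of the compact set $\{ue^\top:\|u\|=N(e)=1\}\subset\mathbb R^{d^2}$. By Carathéodory's theorem, (1) is attained with at most $d^2$ terms. If $K\ge2d^2$, the corresponding SAE has loss $\lambda\nu$ and is a near-minimizer. If $K<2d^2$, the last assertion is trivial. ∎

## D. Mean absolute deviation for a random dictionary

From now on $d^{1+\varepsilon}\le F\le d^{2-\varepsilon}$, so both $\rho$ and $F/d^2$ are $o(1)$. Define

$$H=\rho^2WW^\top=I+Q .$$

Note that $\operatorname{tr}Q=0$.

**Lemma D.1 (Geometry).** *With probability tending to one, the following statements hold for all indices $j$ and all unit vectors $e$.*

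- **(G1)** $\|Q\|=O(\rho)$. *Both $\max_{i\ne j}|\langle w_i,w_j\rangle|$ and $\|w_j\|_\infty$ are $O(\sqrt{\log d/d})$.*
- **(G2)** *For $\tau^2\in\{d^{-1}\log^3d,\ d^{\varepsilon/2-1}\}$,*
$$\sum_{i:\,|\langle w_i,e\rangle|>\tau}\langle w_i,e\rangle^2\le1+O\Big(\sqrt{\log d/(d\tau^2)}\Big).$$
- **(G3)** *Put $g_i=\langle w_i,w_j\rangle$ and $\beta=\frac{3(F-1)}{d(d+2)}=o(1)$. With sums over $i\ne j$,*
$$\sum g_i^2=\rho^{-2}+o(1),\qquad\sum g_i^3=o(1),\qquad\sum g_i^4=\beta+o(\rho^2),$$
$$\Big\|\sum g_i^3(w_i-g_iw_j)\Big\|=o(\rho).$$
- **(G4)** *Both $w_j^\top Qw_j$ and $\|Qw_j\|^2$ equal $\rho^2+o(\rho^2)$.*
- **(G5)** *The matrix $G_{ik}=\langle w_i,w_k\rangle^2-1/d$ satisfies $G\succeq\frac12I$.*
- **(G6)** *For every $s>0$, at most $(s+o(1))F$ indices have $|\langle w_i,e\rangle|\le s/\sqrt d$. This statement does not need the upper bound on $F$.*

*Proof.* (G1) combines spherical tail bounds with the $O(\sqrt{d/F})$ operator-norm bound for the sample covariance error of isotropic sub-Gaussian vectors (Vershynin, 2012, Theorem 5.39).

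For (G2), let $n=\lceil2/\tau^2\rceil$. By the restricted isometry bound (ibid., Theorem 5.65), every $n$-column submatrix of $W$ has squared norm at most $1+O(\sqrt{n\log F/d})<2$. Hence fewer than $n$ overlaps exceed $\tau$, and the same bound applies to the sum of their squares.

For (G3), condition on $w_j$ and truncate at $|g_i|\le C\sqrt{\log d/d}$. Hoeffding's inequality puts $\sum g_i^k$ within $\tilde O(\sqrt F\,d^{-k/2})$ of its mean, simultaneously for all $j$. For $k=4$, this error is $\tilde O(\rho^2(F/d^2)^{3/2})$. Given the $g_i$, the vectors $w_i-g_iw_j$ are independent and symmetric, with norm at most one. The vector sum therefore has norm $\tilde O(\sqrt{F/d^3})=\tilde O(\rho F/d^2)$.

The first part of (G4) follows from (G3). It gives

$$\|Q\|_{\rm F}^2=\operatorname{tr}(QH)=\rho^2\sum_jw_j^\top Qw_j=(1+o(1))d\rho^2.$$

The matrix $Q_j=Q-\rho^2w_jw_j^\top$ is independent of $w_j$. On the sphere, $w\mapsto\|Q_jw\|^2$ is $O(\rho^2)$-Lipschitz and has mean $\|Q_j\|_{\rm F}^2/d$. Concentration on the sphere gives the second part.

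Lemma 2.1 of Bandeira et al. (2023) states that $\Theta_{ik}=\langle w_i,w_k\rangle^2$ satisfies

$$\|\Theta-\mathbb E\Theta\|=O\big(1/d+\sqrt{F/d^2}+F/d^2\big)$$

with probability tending to one. Since $G=(1-1/d)I+\Theta-\mathbb E\Theta$, (G5) follows.

For (G6), each such slab has spherical measure at most $s$. Slabs have VC dimension $O(d)$, so their empirical measures deviate uniformly by $O(\sqrt{d\log F/F})=o(1)$. ∎

We fix a dictionary with these properties.

**Lemma D.2 (Expansion about the median).** *Let $\xi_i$ be the standardized $\alpha_i$, and let $y\in\mathbb R^F$ be a unit vector. Put $S_k=\sum_iy_i^k$ and assume $S_4=O(\rho^4)$. Then*

$$
\min_b\mathbb E\Big|\sum_iy_i\xi_i-b\Big|
=\sqrt{\tfrac2\pi}\Big(1-\frac{\kappa S_4}{24}+\frac{\kappa_3^2S_3^2}{36}+\frac{\kappa_6S_6}{240}+O(\rho^7)\Big).
$$

*Proof.* We have $|S_3|\le\sqrt{S_4}=O(\rho^2)$ and $\sum|y_i|^k=O(\rho^k)$ for $k\ge4$. Let $\phi$ be the characteristic function of $Y=\sum y_i\xi_i$. We use the identity

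$$\mathbb E|Y-b|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}(e^{-ibt}\phi(t))}{t^2}\,dt .$$

Since $\xi_1$ has a density component, $|\mathbb Ee^{it\xi_1}|\le e^{-c\min(t^2,1)}$. Thus $|\phi(t)|\le e^{-c'\min(t^2,\rho^{-2})}$, and the contribution of $\phi$ from $t\ge\rho^{-1/10}$ is $O(\rho^7)$.

Put $\gamma=\kappa_3S_3/6$ and let $|b+\gamma|\le\rho^2$. For $0\le t\le\rho^{-1/10}$, the logarithm of $e^{-ibt}\phi(t)$ has real part

$$-t^2/2+\kappa S_4t^4/24-\kappa_6S_6t^6/720+O(\rho^8t^8)$$

and imaginary part $-bt-\gamma t^3+O(\rho^5t^5)$. Therefore

$$
\operatorname{Re}(e^{-ibt}\phi(t))=e^{-t^2/2}\Big[1+\frac{\kappa S_4t^4}{24}-\frac{\kappa_6S_6t^6}{720}-\frac{(bt+\gamma t^3)^2}2+O\big(\rho^7(t^2+t^{12})\big)\Big].
$$

Integrating gives

$$
\mathbb E|Y-b|=\sqrt{\tfrac2\pi}\Big[1-\frac{\kappa S_4}{24}+\frac{\kappa_6S_6}{240}+\gamma^2+\frac{(b+\gamma)^2}2+O(\rho^7)\Big].
$$

The left side is convex in $b$, and it is larger at $b=-\gamma\pm\rho^2$ than at $b=-\gamma$. Its global minimum thus lies in this interval, which proves the lemma. ∎

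For a unit vector $e$, put $P_k(e)=\sum_i\langle w_i,e\rangle^k$ and $\mu(e)=\max_i|\langle w_i,e\rangle|$. Split these sums at the threshold $\tau$ with $\tau^2=d^{\varepsilon/2-1}$. Using (G2), the bound $P_2\le2\rho^{-2}$, and $\tau/\rho=o(1)$, we get

$$
\mu(e)^4\le P_4(e)\le\mu(e)^2+o(1),\qquad\rho P_3(e)=o(1). \tag{6}
$$

Assume $\kappa\ne0$. Set $N_0=\rho^{-1}\sqrt{2v/\pi}$ and $\omega=\kappa\rho^4/24$. Define an even function $q$ on the sphere by

$$N(e)=N_0\|H^{1/2}e\|\,(1-\omega q(e)). \tag{7}$$

Apply Lemma D.2 with $y_i=\rho\langle w_i,e\rangle/\|H^{1/2}e\|$. With $A_3=2\kappa_3^2/(3\kappa)$ and $A_6=\kappa_6/(10\kappa)$, it gives

$$
q(e)=\frac{P_4}{(1+e^\top Qe)^2}-\rho^2\frac{A_3P_3^2+A_6P_6}{(1+e^\top Qe)^3}+O(\rho^3)=P_4(e)+o(1). \tag{8}
$$

Let $u(e)=H^{1/2}e/\|H^{1/2}e\|$. Let $e_j^\star$ and $u_j^\star=u(e_j^\star)$ be the unit vectors along $H^{-3/4}w_j$ and $H^{-1/4}w_j$. By (G1) and (G4),

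$$
e_j^\star=w_j-\tfrac34Qw_j+O(\rho^2),\qquad u_j^\star=w_j-\tfrac14Qw_j+O(\rho^2). \tag{9}
$$

These will be the optimal encoder and decoder directions. The first certificate adds to $q$ a Lagrange multiplier term for the reconstruction constraint.

**Lemma D.3 (Localization certificate).** *Let $J(e)=q(e)+\frac12u(e)^\top Qu(e)$. There is a number $J_\star=1+o(1)$ such that $J(e_j^\star)=J_\star+o(\rho^2)$ for all $j$. Moreover, for all unit $e$,*

$$J(e)\le J_\star-\tfrac14\min_{j,\pm}\|e\pm e_j^\star\|^2+o(\rho^2).$$

*Proof.* By evenness, we may assume $\langle w_j,e\rangle=\mu(e)$. Put $\Delta=e-w_j$ and $D=\|\Delta\|$, so that $\mu(e)=1-D^2/2$. Write $\mathcal E$ for any error of size $o(\rho^2+D^2)+O(D^4)$.

Decompose $e=tw_j+sh$, where $h\perp w_j$ is a unit vector, $t=1-D^2/2$ and $0\le s\le D$. Put $h_i=\langle w_i,h\rangle$. With sums over $i\ne j$, (G1) and (6) give

$$\sum h_i^2\le2\rho^{-2},\qquad\sum h_i^4\le2,\qquad\sum g_i^2h_i^2=\tilde O(F/d^2)=o(1).$$

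By (G3), $\sum g_i^3h_i=o(\rho)$. By Cauchy–Schwarz, the sums $\sum g_ih_i^3$, $\rho\sum g_i^2h_i$ and $\rho\sum g_ih_i^2$ are $o(1)$, and $\rho|\sum h_i^3|\le2$. Expanding $P_k=t^k+\sum(tg_i+sh_i)^k$ now yields

$$
P_4=1+\beta-2D^2+\mathcal E,\qquad\rho P_3=\rho+o(\rho+D)+O(D^3).
$$

Also $P_6=t^6+O(\sum g_i^6+s^6\sum h_i^6)=1+o(1)+O(D^2)$. Thus $\rho^2P_3^2$ and $\rho^2P_6$ both equal $\rho^2+\mathcal E$.

Next, (G1) and (G4) give $e^\top Qe=O(\rho^2+\rho D)$ and, more precisely,

$$e^\top Qe=\rho^2+2\langle Qw_j,\Delta\rangle+\mathcal E,$$

$$u(e)^\top Qu(e)=\frac{e^\top Qe+\|Qe\|^2}{1+e^\top Qe}=2\rho^2+2\langle Qw_j,\Delta\rangle+\mathcal E .$$

Substituting in (8), we obtain

$$J(e)=1+\beta-(1+A_3+A_6)\rho^2-2D^2-3\langle Qw_j,\Delta\rangle+\mathcal E .$$

Complete the square and use (G4) and (9). With $J_\star=1+\beta+(\frac18-A_3-A_6)\rho^2$, this becomes

$$J(e)=J_\star-2\|e-e_j^\star\|^2+\mathcal E .$$

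We have $D=\|e-e_j^\star\|+O(\rho)$. This proves the formula for $J(e_j^\star)$. It also proves the inequality when $D\le D_0$, for a small constant $D_0$. When $D>D_0$, (6) and (8) give

$$J(e)\le\mu(e)+o(1)=J_\star-D^2/2+o(1)\le J_\star-\tfrac14\|e-e_j^\star\|^2. \qquad ∎$$

The second certificate detects uneven use of the teachers.

**Lemma D.4 (Coverage certificate).** *For all signs $s_1,\dots,s_F\in\{\pm1\}$, there is a symmetric matrix $M$ such that*

$$u_j^{\star\top}Mu_j^\star=s_j\ \text{ for all }j,\qquad\|M\|_{\rm F}^2=O(F),\qquad\|M\|=\tilde O(\rho^{-2}).$$

*Proof.* Put $y_j=s_j\|H^{-1/4}w_j\|^2$, so that $|y_j|\le2$. Define

$$M'=\sum_i(G^{-1}y)_i\,(w_iw_i^\top-I/d),\qquad M=H^{1/4}M'H^{1/4}.$$

Then $w_j^\top M'w_j=y_j$, which gives the interpolation property. Since $G$ is the Gram matrix of the matrices $w_iw_i^\top-I/d$, (G5) gives $\|M'\|_{\rm F}^2=y^\top G^{-1}y\le8F$.

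For a unit vector $e$, we have $e^\top M'e=\langle y,G^{-1}h\rangle$, where $h_i=\langle w_i,e\rangle^2-1/d$. Take $\tau^2=d^{-1}\log^3d$. Write $h=h'+h''$ with $h_i'=\langle w_i,e\rangle^2\mathbf 1\{|\langle w_i,e\rangle|>\tau\}$. Then $\sum_i|h'_i|\le2$ by (G2), and $|h_i''|\le\tau^2$.

By (G1), the entries of $G-I$ are at most $\tau^2$ in magnitude. In the identity

$$G^{-1}h=h'+G^{-1}\big(h''-(G-I)h'\big),$$

the vector in parentheses therefore has entries at most $3\tau^2$ in magnitude. By (G5), $\sum_i|(G^{-1}h)_i|\le2+6F\tau^2=\tilde O(\rho^{-2})$. This bounds $\|M'\|$, and hence $\|M\|$. ∎

## E. Direction recovery proofs

### E.1. Comparing a near-minimizer with exact SAEs

Let $T=\operatorname{tr}H^{1/2}=(1+O(\rho))d$. Suppose that $H^{1/2}=\sum_kc_k'u_k'u_k'^\top$, with at most $F$ terms, $c_k'>0$ and $\|u_k'\|=1$. Then $I=\sum_ku_k'(c_k'H^{-1/2}u_k')^\top$ defines an exact SAE of width at most $2F$. Let $e_k'$ be the unit vector along $H^{-1/2}u_k'$. By (7), and because $F^{-3}=o(\rho^6)$, every near-minimizer satisfies

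$$m/N_0\le\sum_kc_k'(1-\omega q(e_k'))+o(\rho^6d). \tag{10}$$

Fix a near-minimizer. Take $R$ from Proposition C.2 and remove the slots with $e_r=0$. For $r\in R$, put

$$\hat e_r=e_r/\|e_r\|,\qquad u_r=u(\hat e_r),\qquad c_r=\theta_r\|H^{1/2}e_r\|.$$

Put $c_r=0$ outside $R$. Multiplying (2) by $H^{1/2}$ gives

$$\Big\|\sum_rc_rd_ru_r^\top-H^{1/2}\Big\|\le2K^{-10}. \tag{11}$$

Define the slack $\sigma_r=(m_r/N_0)(1-N(e_r)/a_r)\ge0$ for $r\in R$, and $\sigma_r=m_r/N_0$ otherwise. Let

$$\sigma=\sum_r\sigma_r,\qquad X=\sum_rc_r\|d_r-u_r\|^2 .$$

Equation (7) and the trace of (11) give

$$
m_r/N_0=\sigma_r+c_r(1-\omega q(\hat e_r)),\qquad\sum_rc_r=T+X/2+o(\rho^6d). \tag{12}
$$

Since $q$ is bounded, (10) and (12) imply $\sum_rc_r=O(d)$. For either sign of $\kappa$, we show below that $\sigma+X=o(\rho^4d)$. By (12), this implies

$$\sum_r|\bar m_r-c_r/T|=O(\rho^4). \tag{13}$$

### E.2. Proof of Theorem 4.1(b)

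Apply (10) with the vectors $\sqrt{c_k'}\,u_k'$ equal to the columns of $H^{1/4}$. Each $e_k'$ is within $O(\rho)$ of a standard basis vector. Hence $q(e_k')=o(1)$ by (G1), (6) and (8), and $m/N_0\le T+o(\rho^4d)$.

Since $\omega<0$, equations (6), (8) and (12) give

$$m/N_0\ge T+\sigma+X/2+|\omega|\sum_rc_r\mu(\hat e_r)^4-o(\rho^4d).$$

Thus $\sigma+X=o(\rho^4d)$ and $\sum_rc_r\mu(\hat e_r)^4=o(d)$. Finally, $\mu(d_r)\le\mu(\hat e_r)+\|d_r-u_r\|+O(\rho)$. Hölder's inequality and (13) give the claim. ∎

### E.3. Proof of (3)

Let $\kappa>0$. Put $c_j^\star=\rho^2\|H^{-1/4}w_j\|^2$, so that

$$\sum_jc_j^\star u_j^\star u_j^{\star\top}=H^{1/2},\qquad c_j^\star/T=(1+o(1))/F. \tag{14}$$

Write $1-\omega q=1-\omega J+\frac\omega2u^\top Qu$. Equations (10) and (14), with Lemma D.3, give

$$m/N_0\le V+o(\rho^6d),\qquad V=(1-\omega J_\star)T+\tfrac\omega2\operatorname{tr}(QH^{1/2}).$$

For $r\in R$, choose an index $j(r)$ and a sign $\varsigma_r$ that minimize $\|\hat e_r-\varsigma_re_{j(r)}^\star\|$. Let

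$$X'=\sum_rc_r\|\hat e_r-\varsigma_re_{j(r)}^\star\|^2 .$$

Pair (11) with $Q$ and apply Cauchy–Schwarz to get

$$\sum_rc_ru_r^\top Qu_r\ge\operatorname{tr}(QH^{1/2})-O(\rho\sqrt{dX})-o(\rho^2d).$$

Now (12) and Lemma D.3 give

$$
m/N_0\ge V+\sigma+(1-\omega J_\star)\frac X2+\frac\omega4X'-O(\rho^5\sqrt{dX})-o(\rho^6d).
$$

The term $O(\rho^5\sqrt{dX})$ is at most $X/8+O(\rho^{10}d)$. Comparing the two bounds on $m/N_0$ yields

$$\sigma+X=o(\rho^6d),\qquad X'=o(\rho^2d). \tag{15}$$

Put $\tilde u_r=\varsigma_ru_{j(r)}^\star$. The map $u$ is odd and $O(1)$-Lipschitz, so

$$\sum_rc_r\big(\|u_r-\tilde u_r\|^2+\|d_r-\tilde u_r\|^2\big)=o(\rho^2d). \tag{16}$$

By (9), (G1) and (G4), $\operatorname{dist}(\tilde u_r,\mathcal W)=(1+o(1))\rho/4$. Equations (13) and (16) now give (3). ∎

### E.4. Proof of Theorem 6.1(a)

For either sign of $\kappa$, we have $\sigma=o(d)$ and $m/N_0=(1+o(1))d$. By Markov's inequality, a $1-o(1)$ share of the mass lies on slots $r\in R$ with $a_r\le(1+o(1))N(e_r)$.

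For such a slot, write $\ell_r=s(Y+t)$, where $s>0$ and $Y=\sum_iy_i\xi_i$ is standardized. Here $\sum|y_i|^3\le\|y\|_\infty=O(\rho)$. By the Berry–Esseen bounds, $Y$ is within $O(\rho)$ of a standard Gaussian $Z$ in both Kolmogorov and Wasserstein distance. Thus $\mathbb E|Z+t|\le\mathbb E|Z|+o(1)$, which forces $t=o(1)$. It follows that

$$\mathbb P(z_r>0)=\tfrac12+o(1),\qquad\theta_r=\tfrac12+\frac{\mathbb E\ell_r}{2a_r}=\tfrac12+o(1). \tag{17}$$

This proves the claim. ∎

### E.5. Proof of (4)

**The teachers receive equal mass.** Let $\Pi_j=\sum_{r:\,j(r)=j}c_r$. Apply Lemma D.4 to the signs of $\Pi_j-c_j^\star$. By (11) and (14),

$$
\sum_j|\Pi_j-c_j^\star|=\sum_rc_r\big(\tilde u_r^\top M\tilde u_r-d_r^\top Mu_r\big)+o(1).
$$

The expression in parentheses equals

$$\big(2(\tilde u_r-u_r)-(d_r-u_r)\big)^\top Mu_r+(\tilde u_r-u_r)^\top M(\tilde u_r-u_r).$$

We have $\|Mu_r\|^2\le2\langle Md_r,Mu_r\rangle+\|M(d_r-u_r)\|^2$. Hence (11) and (15) give

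$$\sum_rc_r\|Mu_r\|^2\le4\|M\|_{\rm F}^2+\|M\|^2X=O(F).$$

By Cauchy–Schwarz, (15) and (16),

$$
\sum_j|\Pi_j-c_j^\star|\le\sqrt{o(\rho^2d)\,O(F)}+\tilde O(\rho^{-2})\,o(\rho^2d)+o(1)=o(d). \tag{18}
$$

The last step uses the polynomial saving built into our notation $o(\cdot)$.

**The two signs receive equal mass.** Call $r\in R$ *good* if it satisfies (17) and both $d_r$ and $\hat e_r$ are within $\rho$ of $\varsigma_rw_{j(r)}$. By (9), (G4), (13), (15) and (16), good slots carry a $1-o(1)$ share of the mass.

Every good slot belongs to a group of Proposition C.2. By (G1), good slots in the same group have the same index $j(r)$. In a group $\mathcal C$ containing a good slot, all members have $\theta_r=\frac12+o(1)$. Therefore (5) gives

$$\Big\|\sum_{r\in\mathcal C}m_rd_r\Big\|\le K^{-26}+o(1)\sum_{r\in\mathcal C}m_r .$$

Sum over these groups, discard the slots that are not good, and replace each $d_r$ by $\varsigma_rw_{j(r)}$. Since $m\ge1$, we obtain

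$$\sum_j\Big|\sum_{r\text{ good},\ j(r)=j}\varsigma_r\bar m_r\Big|=o(1).$$

Together with (13), (14) and (18), this proves (4) and completes the proof of Theorem 4.1. ∎

### E.6. Proof of Corollary 4.2

The moments of $\alpha_1$ are $\mathbb E\alpha_1^k=p/(k+1)$. They give

$$v^2\kappa=\frac p{120}\,(24-100p+120p^2-45p^3).$$

The cubic decreases on $[0,\frac23]$ and increases on $[\frac23,1]$. It equals $24$ at $0$ and $-1$ at $1$, so it changes sign exactly once in $(0,1)$. ∎

## F. Oracle and support proofs

### F.1. Proof of Theorem 5.1

Put $y=x-\mathbb Ex$. Then $\mathbb E\|y\|^2=vF$, and $\|x\|,\|y\|\le F$.

**An upper bound on the mass.** Take $C\ge2$ and $n=\lfloor\frac14\log K\rfloor$. Split the coordinates into at most $2d/n$ blocks of size at most $n$. In each block, take a $\frac12$-net of the unit sphere. This uses at most $d\,5^n\le K$ atoms.

The convex hull of each net contains the ball of radius $\frac12$ in its block. Hence $y$ has an exact nonnegative code of total size at most $2\sqrt{2d/n}\,\|y\|$. Every oracle near-minimizer therefore satisfies

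$$m\le C_1\sqrt{dF/\log K},\qquad\mathbb E\|x-\hat x\|^2\le1,\qquad\|b_{\rm dec}\|\le F+m+1\le F^2,$$

where $C_1$ does not depend on $C$.

**A lower bound on the distance.** Write $d_r=w^{(r)}+h_r$, with $w^{(r)}\in\mathcal W$ and $\|h_r\|=\operatorname{dist}(d_r,\mathcal W)$. For every fixed $h$, Hoeffding's inequality and (G1) give

$$\mathbb P\big(|\langle h,y\rangle|>t\|h\|/\rho\big)\le2e^{-t^2}.$$

So there is an event $\Omega$ of probability at least $1-4F^{-15}$ on which, for all $r$,

$$\langle d_r,y\rangle\le4\rho^{-1}\big(\sqrt{\log F}+\|h_r\|\sqrt{\log K}\big).$$

We have $\mathbb E\langle y,x\rangle=vF$ and $\|\mathbb E[y\mathbf 1_\Omega]\|\le4F^{-14}$. For large $d$, it follows that

$$
\frac{vF}2\le\mathbb E\big[\langle y,\hat x\rangle\mathbf 1_\Omega\big]
\le1+4C_1F\Big(\sqrt{\frac{\log F}{\log K}}+\sum_r\bar m_r\|h_r\|\Big).
$$

Since $\log F/\log K\le1/C$, choosing $C$ large proves the claim. ∎

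### F.2. Proof of Theorem 6.1(b)

Let $\psi(t)=2\sin^2(\pi t)$ on $[0,1]$, and put $p_0=pf_{\min}/2$. The law of $\alpha_1$ dominates $p_0\psi(t)\,dt$. We may therefore generate each $\alpha_i$ with $i\ne j$ from $\psi$ with probability $p_0$, and from a residual law otherwise.

Let $U$ be the set of indices generated from $\psi$. Except with probability $e^{-\Omega(F)}$, we have $|U|\ge p_0F/2$. Apply (G6) with $s=p_0/8$. For every unit $e$, at least $p_0F/4$ indices in $U$ have $|\langle w_i,e\rangle|>p_0/(8\sqrt d)$. Hence $W_UW_U^\top\succeq c\rho^{-2}I$, and $w_j=W_Uh$ for some $h$ with $\|h\|=O(\rho)$.

Condition on $U$ and on the coefficients outside $U\cup\{j\}$. Changing $\alpha_j$ from $0$ to $t\in[0,1]$ has the same effect on $x$ as translating $\alpha_U$ by $th$.

The function $\sqrt\psi$, extended by zero, has a square-integrable derivative. The squared Hellinger distance between $\psi$ and its translate by $s$ is therefore $O(s^2)$. Squared Hellinger distance is subadditive over products, so the translation changes the law of $\alpha_U$ by $O(\|h\|)=O(\rho)$ in total variation. Averaging over $t$ and over the conditioning proves the claim. ∎
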